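# Every Effective $F_\sigma$ Subset of $(0,1)$ Is the Step Size Range of a Modified Extragradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study methods for finding a fixed point of a nonexpansive mapping that also solves a variational inequality for a monotone, 1-Lipschitz mapping. The methods have coefficients independent of the iteration number and may use finitely many auxiliary sequences, all started at the initial point. We prove that the set of step sizes $\lambda\in(0,1)$ for which such a method converges weakly on all problems can be any effective $F_\sigma$ set, for example the rationals. Consequently, convergence for all $\lambda\in(0,1)$ is a $\Pi^1_1$-complete property and has no arithmetical criterion. Convergence remains undecidable for Fejér monotone iterations that have no auxiliary sequences but use arbitrary sequences of convex weights. We also determine all identities between points computed in finitely many steps. This gives a polynomial time test for the coincidence of two one-step methods with rational coefficients.

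**Key Words and Phrases:** Modified extragradient method, nonexpansive mappings, variational inequalities, step sizes, undecidability.

**Mathematics Subject Classification:** 47J25, 49J40, 47H09, 03D35.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, and $P=P_C$ is the metric projection onto it. We are given a nonexpansive mapping $S:C\to C$ and a mapping $A:C\to H$ that is monotone and $k$-Lipschitz:
$$\langle Au-Av,u-v\rangle\ge0,\qquad \|Au-Av\|\le k\|u-v\|,\qquad \forall u,v\in C.$$
Write $F(S)$ for the fixed point set of $S$, and $\Omega$ for the set of $u\in C$ with $\langle Au,v-u\rangle\ge 0$ for all $v\in C$. The task is to approximate a point of $F=F(S)\cap\Omega$, which is assumed nonempty. Nadezhkina and Takahashi (Ref. 2) did this by combining Mann's iteration with Korpelevich's extragradient method (Ref. 1).

**Theorem 1.1.** (Ref. 2.) *Let $\{\lambda_n\}$ and $\{\alpha_n\}$ lie in compact subsets of $(0,1/k)$ and $(0,1)$, respectively, and let*
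$$\begin{cases}x_0=x\in C,\\ y_n=P(x_n-\lambda_nAx_n),\\ x_{n+1}=\alpha_nx_n+(1-\alpha_n)SP(x_n-\lambda_nAy_n).\end{cases}\tag{1}$$
*Then $\{x_n\}$ and $\{y_n\}$ converge weakly to $z=\lim_nP_Fx_n$.*

Many modifications of (1) have been proposed. Ceng, Petruşel and Yao (Ref. 3) replaced its predictor by
$$y_n=P[(1-\beta_n)(x_n-\lambda_nAx_n)+\beta_nP(x_n-\lambda_nAx_n)],\qquad\beta_n\in[0,1],\tag{2}$$
and enlarged the range of the parameters. Their scheme illustrates two questions raised by any modification: does it produce new iterates, and for which parameters does it converge? By identity (4) below, (2) gives the same point as the predictor in (1). Moreover, Theorem 3.1 of Ref. 3 needs a further condition on $\{\alpha_n\}$, since its hypotheses allow $C=H$, $A=0$, $S=-I$ and $\alpha_n=0$.

One would like to settle both questions systematically. Semidefinite programming produces convergence proofs for many methods (Refs. 4-6). Goujaud, Dieuleveut and Taylor (Ref. 7) search for cycles that disprove convergence, and they find parameter regions where neither search succeeds. Lessard and Udell (Ref. 8) test equivalence of methods through transfer functions, treating the operators as black boxes.

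On the negative side, saturated linear systems simulate Turing machines (Ref. 9), and their stability is undecidable (Ref. 10). So is the boundedness of all products of two matrices (Ref. 11). Neumann (Ref. 12) studied the noncomputability of fixed points and of rates of convergence. The simulations in Refs. 9 and 10 use one fixed nonlinearity. A convergence theorem concerns all $H,C,A,S$ at once, and on most convex sets such a simulation does not run correctly.

In this paper we overcome that difficulty. Normalize $k=1$ and consider
$$\begin{cases}x_0=x\in C,\\ y_n=P(x_n-\lambda Ax_n+e_n),\\ x_{n+1}=\tfrac12x_n+\tfrac12SP(x_n-\lambda Ay_n),\end{cases}\tag{3}$$
where $e_n$ is generated from $x$ and $Ax$ by finitely many recursions that use only projections and linear combinations with constant coefficients. We prove the following.

* The set of $\lambda\in(0,1)$ for which (3) converges on all problems can be any effective $F_\sigma$ set (Theorem 3.1). Hence convergence for all $\lambda\in(0,1)$ is $\Pi^1_1$-complete.
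* Convergence is undecidable for iterations $x_{n+1}=\sum_\omega\beta_{n,\omega}\Phi_\omega x_n$ with arbitrary convex weights, even when every step is known not to increase the distance to any solution (Theorem 4.1).
* Convexity of $C$ and the identity behind (2) account for all identities between points computed in finitely many steps (Theorem 5.1).

The methods that we construct are not meant for computation. They show what a general convergence theory would have to include.

## 2. Preliminaries

From now on $k=1$. A *problem* consists of $H,C,A,S$ as above, with $F\neq\emptyset$, and a starting point $x\in C$. The *test problem* is
$$H=\mathbb R,\quad C=[0,1],\quad At=t-\tfrac12,\quad S=I,\quad x=0.$$

A point $a\in C$ equals $Pu$ if and only if $\langle u-a,c-a\rangle\le0$ for all $c\in C$. This gives the classical *sunny* property
$$P(Pu+t(u-Pu))=Pu,\qquad \forall t\ge0.\tag{4}$$
For $\gamma\in(0,1]$ put $E_\gamma v=P(v-\gamma AP(v-\gamma Av))$. Korpelevich's inequality (Refs. 1-2) states that
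$$\|E_\gamma v-z\|^2\le\|v-z\|^2-(1-\gamma^2)\|v-P(v-\gamma Av)\|^2,\qquad\forall v\in C,\ z\in\Omega.\tag{5}$$
We write $E=E_1$, $G=E_{1/2}$ and $r(v)=\|v-P(v-\frac12Av)\|$.

A *program* is a finite list of steps, without branching, applied to some input points. Each step does one of the following:

* It forms an affine combination of available points and adds a linear combination of available values of $A$.
* It evaluates $Pv$, $SPv$ or $APv$ at an available point $v$.

A *method* generates finitely many sequences, one of which is $\{x_n\}$. They all start at $x$, and their terms of index $n+1$ are obtained from those of index $n$ by one fixed program. The coefficients are rational numbers, or polynomials over $\mathbb Q$ in a parameter $\lambda$. The method is *one-step* if $\{x_n\}$ is its only sequence. It *converges* if, on every problem, $\{x_n\}$ converges weakly to a point of $F$.

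A method can keep $x$ as a constant sequence. It can therefore carry a sequence of points, or of differences of points, $v_n$, whose first term is any point or difference computed from $x$ by a program. It stores $x+v_n-v_0$ and recomputes $v_0$ at each iteration. We use this convention freely.

A set $\Gamma\subset(0,1)$ is an *effective $F_\sigma$ set* if
$$\Gamma=(0,1)\setminus\bigcap_{m\ge0}O_m,\tag{6}$$
where an algorithm, given $m$, lists open intervals with rational endpoints whose union is $O_m$. The list may be finite or empty. For the classes $\Pi^0_1$, $\Sigma^0_2$, $\Pi^1_1$ and for the recursion theorem, see Ref. 13.

The first three lemmas are known.

**Lemma 2.1.** *Let $\{x_n\}\subset C$, and let $\|x_n-z\|$ be nonincreasing for each $z\in F$. If $x_n-Sx_n\to0$ and $r(x_n)\to0$, then $\{x_n\}$ converges weakly to a point of $F$.*

This is the closing argument in Refs. 2-3. Weak cluster points belong to $F(S)$ by demiclosedness and to $\Omega$ by the maximal monotonicity of $A+N_C$, where $N_C$ is the normal cone. Opial's property gives uniqueness.

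**Lemma 2.2.** (Kirszbraun-Valentine; see Ref. 14.) *A Lipschitz mapping from a subset of a Hilbert space into that space extends to the whole space with the same constant.*

**Lemma 2.3.** (Hooper, Ref. 15, in the form used by Kari, Ref. 16.) *Let there be given finitely many closed unit squares $Q_s\subset\mathbb R^2$ with integer corners, and affine maps $\varphi_s:\mathbb R^2\to\mathbb R^2$ with rational coefficients. It is undecidable whether there is an infinite orbit, that is, a sequence $(s_t,a_t)_{t\ge0}$ with $a_t\in Q_{s_t}$ and $a_{t+1}=\varphi_{s_t}(a_t)$.*

The next lemma supplies a recurrence that is nonnegative infinitely often and also has long negative stretches. Relating the signs of such recurrences to Diophantine approximation is an idea of Ouaknine and Worrell (Ref. 17).

**Lemma 2.4.** *Let $\cos\theta=3/5$ and $\tau_n=20-n^2(1-\cos n\theta)$. Then $\{\tau_n\}$ is a rational linear recurrence sequence, and $\tau_n\ge0$ infinitely often. Moreover, the set $\mathcal Q$ of positive integers $q$ for which $[q/2,q]$ contains at least $q/25$ consecutive integers $n$ with $\tau_n\le-1$ is infinite and decidable.*

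**Proof.** The terms are rational and satisfy the recurrence with characteristic polynomial $(z-1)^3(z^2-\frac65z+1)^3$. Thus $\mathcal Q$ is decidable.

The number $\phi=\theta/2\pi$ is irrational, because $2\cos\theta$ is not an algebraic integer. By Dirichlet's theorem, infinitely many reduced fractions $p/q$ satisfy $|\phi-p/q|<q^{-2}$. For these, $q^2(1-\cos q\theta)\le2\pi^2<20$, so $\tau_q>0$.

Fix such a fraction, and suppose that $q/2\le n\le q$ and $\tau_n>-1$. Since $1-\cos n\theta\ge8\operatorname{dist}(n\phi,\mathbb Z)^2$, we have $\operatorname{dist}(n\phi,\mathbb Z)<2/n\le4/q$. Hence $\operatorname{dist}(np/q,\mathbb Z)<5/q$, which is possible for at most nine $n$ in this range. The remaining integers contain a run of length at least $(q/2-9)/10$. This is at least $q/25$ when $q\ge90$. □

**Lemma 2.5.** *From (6) one can compute a sequence of pairs $(c_j,i_j)$ of nonnegative integers such that the functions*
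$$g_j(\lambda)=\min\{c_j\lambda-i_j+1,\ i_j+2-c_j\lambda\},\qquad\lambda\in(0,1),$$
*have the following properties.*

(a) *If $\lambda\in\Gamma$, then $g_j(\lambda)\le0$ for all large $j$. If $\lambda\notin O_0$, this holds for all $j$.*

(b) *If $\lambda\notin\Gamma$, then $g_j(\lambda)\ge1$ for infinitely many $j$.*

**Proof.** For a dyadic interval $J=[i2^{-l},(i+1)2^{-l}]\subset[0,1]$, put $J^*=((i-1)2^{-l},(i+2)2^{-l})$. Call $J$ *$m$-good* if, for each $m'\le m$, the set $J^*$ lies in an interval listed for $O_{m'}$ within $l$ steps. Select the pair $(m,J)$ if $J$ is $m$-good and no larger dyadic subinterval of $[0,1]$ containing it is $m$-good. This condition is decidable.

Enumerate all pairs $(m,J)$. Assign $(2^l,i)$ to the selected ones and $(0,1)$ to the others. In the first case $g_j$ is positive only on $J^*$ and is at least 1 on $J$. In the second case $g_j=0$.

Fix $m$. If $\lambda\notin O_0\cap\dots\cap O_m$, no selected $(m,J)$ has $\lambda\in J^*$. Otherwise, all dyadic intervals in some neighborhood of $\lambda$ are $m$-good. Then $\lambda\in J$ for at least one selected $(m,J)$, and $\lambda\in J^*$ for only finitely many. Both assertions follow. □

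A *counter machine* has finitely many counters, initially zero, and instructions $s=1,\dots,\nu$. An instruction either increments a counter and jumps, or tests a counter, decrements it if it is positive, and jumps according to the test. These machines perform all effective computations (Ref. 18).

Consider a machine that never stops. Describe it at time $n$ by an integer vector $\xi_n$ that lists the constant $\xi_n^0=1$, the indicators $\sigma_s$ of the current instruction, and the counters. The linear form
$$\ell_s(\xi)=2\sigma_s-2\cdot(\text{counter used by instruction }s)-\xi^0$$
takes odd values on the run. It is positive exactly when $s$ is the current instruction and its counter is zero. Let $\zeta_n^s$ be 1 in that case and 0 otherwise. Then, for suitable integer matrices $L$ and $L'$,
$$\xi_{n+1}=L\xi_n+L'\zeta_n.\tag{7}$$

The following lemma is the main tool. Its simulation is faithful on the test problem, and its outputs vanish at the required times on every problem.

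**Lemma 2.6.** *Let $\{\xi_n\}$ be as above. Let $f_1,f_2,f_3$ be linear forms whose coefficients are affine functions of $\lambda$ over $\mathbb Q$. One can compute rationals $\varepsilon,\rho\in(0,1)$ and a method producing vectors $a_n^1,a_n^2,a_n^3$ such that, for all $\lambda\in(0,1)$:*

(a) *on every problem, $a_n^i=0$ whenever $f_i(\xi_n)\le0$;*

(b) *on the test problem, $a_n^i=\varepsilon\rho^n\max\{f_i(\xi_n),0\}\le1$.*

**Proof.** Choose a rational $\varepsilon\in(0,1/2]$ such that the absolute values of the coefficients of each $\ell_s$ and each $f_i$ sum to at most $1/\varepsilon$, for all $\lambda\in(0,1)$. Let $\Lambda\ge1$ be the largest absolute row sum of $[L\ L']$. Put $\rho=\varepsilon/(4\nu\Lambda)$ and $\eta_n=\varepsilon\rho^n$.

Let $R=I-P$ and $p=P(x-4Ax)$. Define points $b_n$ and tuples of vectors $d_n=(d_n^i)_i$ by $b_0=x$, $d_0^i=\varepsilon\xi_0^i(p-x)$ and
$$\begin{aligned}
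w_n^{s,\pm}&=P\big(b_n+d_n^0+R(b_n\pm\ell_s(d_n))\big),\\
b_{n+1}&=\tfrac12b_n+\tfrac1{4\nu}\textstyle\sum_s\big(w_n^{s,+}+w_n^{s,-}-d_n^0\big),\\
d_{n+1}&=\rho\big(Ld_n+L'(w_n^{s,+}-b_n)_s\big),\\
a_n^i&=-R(b_n-f_i(d_n)).
\end{aligned}\tag{8}$$

We claim that for each $n$ there is a finite list $z_0=p,z_1=x,z_2,\dots$ of points of $C$, with repetitions allowed, and representations $b_n=\sum_j\hat b(j)z_j$ and $d_n^i=\sum_j\hat d^i(j)z_j$ such that
$$\begin{gathered}\sum_j\hat b(j)=1,\qquad\sum_j\hat d^i(j)=0,\qquad\hat b(0)=0,\qquad\hat d^i(0)=\eta_n\xi_n^i,\\ |\hat d^i(j)|\le\varepsilon\hat b(j),\qquad\forall j\ge1.\end{gathered}\tag{9}$$
This holds for $n=0$, since $\xi_0^i\in\{0,1\}$. Suppose that it holds for $n$. If $\ell$ is one of the forms $\pm\ell_s$, $-f_i$, $\xi^0$, and $\ell(\xi_n)\ge0$, then $\hat b+\ell(\hat d)$ is a probability vector. Therefore
$$\ell(\xi_n)\ge0\ \Longrightarrow\ b_n+\ell(d_n)\in C.\tag{10}$$

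Fix $s$. For the sign with $\pm\ell_s(\xi_n)>0$, two applications of (10) give $w_n^{s,\pm}=b_n+d_n^0$. Represent this point by $\hat b+\hat d^0$. For the opposite sign we know only that the point lies in $C$. Append it to the list and represent it by the corresponding unit vector. All old coefficient vectors are extended by zeros.

Both $\hat w^{s,+}$ and $\hat w^{s,-}$ are now probability vectors, and
$$\hat w^{s,+}(0)=\eta_n\zeta_n^s,\qquad \hat w^{s,+}(0)+\hat w^{s,-}(0)=\eta_n.$$
Define the next coefficient vectors $\hat b'$ and $\hat d'^i$ by the linear formulas in (8). The four equalities in (9) follow from the last display and (7). For $j\ge1$ and every $s$,
$$\hat b'(j)\ge\big(\tfrac12-\tfrac\varepsilon4\big)\hat b(j)+\tfrac1{4\nu}\hat w^{s,+}(j)\ge\tfrac1{4\nu}\big(\hat b(j)+\hat w^{s,+}(j)\big).$$
Hence $|\hat d'^i(j)|\le4\nu\Lambda\rho\,\hat b'(j)=\varepsilon\hat b'(j)$. This proves the claim, and (10) gives (a).

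On the test problem $p=1$. We show inductively that $z_j=0$ for all $j\ge1$. If this holds at time $n$, then $b_n=0$ and $d_n=\eta_n\xi_n$. Each appended point is $P(\eta_n-\eta_n|\ell_s(\xi_n)|)$, which is 0 because $\ell_s(\xi_n)$ is odd. Finally, (9) gives $|\eta_n\xi_n^i|\le\varepsilon$, so $|\eta_nf_i(\xi_n)|\le1$. The last formula in (8) yields (b). □

The last lemma is used in Section 4. Put $U_j=SES^jE$ for $j\ge1$. In a Hilbert space with a fixed orthonormal basis, call a vector *positive* if all its coordinates are nonnegative.

**Lemma 2.7.** *Let $K,Z$ be separable Hilbert spaces with fixed orthonormal bases. Let $h_0,\dots,h_m$, $m\ge1$, be nonexpansive maps from sets of unit vectors of $K\oplus Z$ to positive unit vectors of $K\oplus Z$. Suppose that the domain of $h_j$ lies in $K$ for $j\ge1$. Then there are a separable space $C=H\supset K\oplus Z$ and mappings $A,S$ as above, with $0\in F$, such that:*

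(a) *$E$ and $G$ are nonexpansive, $E^2=-I$ on $K$, and $G=I$ on $Z$;*

(b) *$S$ extends $h_0$, and $U_j$ extends $h_j$ for $j\ge1$.*

**Proof.** Take $H=Z\oplus\bigoplus_{j=0}^m(K_j\oplus K_j')$, where $K_j,K_j'$ are copies of $K=K_0$. Let $A=0$ on $Z$, and $A(v,w)=(w,-v)$ on each $K_j\oplus K_j'$. Then $E_\gamma=I$ on $Z$ and $E_\gamma=(1-\gamma^2)I-\gamma A$ on $Z^\perp$. This gives (a), and shows that $E$ copies $K_j$ onto $K_j'$.

Define $S$ by the copying maps $K_0'\to K_1\to\dots\to K_m$, by $h_0$ on its domain, and by $h_j$ on the copy of its domain in $K_j'$. Each piece is nonexpansive and preserves norms. Arguments from different pieces are orthogonal, while their images have nonnegative inner product. Hence $S$ is nonexpansive, and $S0=0$. Extend it by Lemma 2.2. Property (b) holds by construction. □

## 3. Universality Theorem

In this section we realize a prescribed set as the exact range of convergent step sizes.

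**Theorem 3.1.** *From a presentation (6) of an effective $F_\sigma$ set $\Gamma\subset(0,1)$ one can compute a method of the form (3), with coefficients affine in $\lambda$, that has the following properties.*

(i) *If $\lambda\in\Gamma$, there is an $N$, independent of the problem, such that $e_n=0$ for all $n\ge N$. Thus, on every problem, $\{x_n\}$ and $\{y_n\}$ converge weakly to $\lim_nP_Fx_n$. If $\lambda\notin O_0$, one can take $N=0$.*

(ii) *If $\lambda\in(0,1)\setminus\Gamma$, then $\{x_n\}$ has no limit on the test problem.*

**Proof.** We first build a counter machine with three distinguished counters $c$, $i$ and $\chi$. At stage $j$ it does the following.

1. It loads the pair $(c_j,i_j)$ of Lemma 2.5 into $(c,i)$ and sets $\chi=1$.
2. It computes the time $N_j$ at which this happened. By the recursion theorem, it can do so by simulating its own run up to that moment.
3. It finds $q_j\in\mathcal Q$ with $q_j\ge2N_j$ and makes at least $q_j$ further steps.
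4. It sets $\chi=0$.

Items 2 and 3 use other counters. Consequently,
$$(c,i,\chi)=(c_j,i_j,1)\quad\text{at all times }n\in[q_j/2,q_j].\tag{11}$$
Every stage ends, and $q_j\to\infty$. The machine does not depend on $\lambda$.

Apply Lemma 2.6 to this machine and to the forms $\chi$, $\lambda c-i+\xi^0$ and $i+2\xi^0-\lambda c$. For vectors $v,w$ define
$$v\wedge w=P(x+v)-P(x+v-w)+P(x-w)-x.$$
On every problem, $v\wedge w=0$ if $v=0$ or $w=0$. On the test problem, $v\wedge w=\min\{v,w\}$ for $v,w\in[0,1]$.

Put $u=x-4Ax$, $p=Pu$ and $e_0=0$, and let
$$\begin{aligned}
a_n&=(a_n^1\wedge a_n^2)\wedge a_n^3,\\
v_n&=p-P(p+\tau_n(u-p)),\\
e_{n+1}&=\big[P(x+\rho^{-26}e_n+a_n)-x\big]\wedge v_n.
\end{aligned}\tag{12}$$
By Lemma 2.4, the vectors $\tau_n(u-p)$ obey a linear recurrence with constant rational coefficients. Thus (3), (8) and (12) define a method.

Let $\lambda\in\Gamma$. By Lemma 2.5(a), at all large times at least one of the three forms is nonpositive. By Lemma 2.6(a), there is an $N'$, independent of the problem, such that $a_n=0$ for $n\ge N'$. Choose $n\ge N'$ with $\tau_n\ge0$. Identity (4) gives $v_n=0$, so $e_{n+1}=0$. By (12), all later terms vanish too. Theorem 1.1 now applies with starting point $x_{n+1}\in C$. If $\lambda\notin O_0$, then all $a_n$ vanish, and so do all $e_n$. This proves (i).

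Let $\lambda\notin\Gamma$ and consider the test problem. Here $u=2$ and $p=1$. Hence $v_n\in[0,1]$, with $v_n=1$ whenever $\tau_n\le-1$, and
$$e_{n+1}=\min\{\rho^{-26}e_n+a_n,\ v_n\}\in[0,1].$$
By Lemma 2.5(b), $g_j(\lambda)\ge1$ for infinitely many $j$. For such $j$, (11) and Lemma 2.6(b) give $a_n\ge\varepsilon\rho^{q_j}$ throughout $[q_j/2,q_j]$. This interval contains a run of at least $q_j/25$ indices with $v_n=1$. At the index $n$ following the run,
$$e_n\ge\min\{1,\ \rho^{-26(q_j/25-1)}\varepsilon\rho^{q_j}\}=\min\{1,\ \varepsilon\rho^{26-q_j/25}\}.$$
So $e_n=1$, and hence $y_n=1$, infinitely often. Also $e_n=0$ infinitely often, by Lemma 2.4 and (4).

Suppose that $x_n\to\bar x$. Passing to the limit along the indices with $y_n=1$ gives $\bar x=P(\bar x-\lambda/2)$, so $\bar x=0$. Along the indices with $e_n=0$ we then get $y_n\to\lambda/2$ and $x_{n+1}\to\lambda(1-\lambda)/4>0$. This contradiction proves (ii). □

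We give three applications.

**Corollary 3.1.** *There is a method (3) that converges for $\lambda\in(0,1)$ exactly when $\lambda$ is rational. There is another that converges for $\lambda\in(0,1)$ exactly when $\lambda<\lambda^*$, where $\lambda^*\in(0,1)$ is not computable.*

**Proof.** The rationals of $(0,1)$ form an effective $F_\sigma$ set. So does $(0,\lambda^*)$ when $\lambda^*$ is the limit of a computable, strictly increasing sequence of rationals. Such a limit can be noncomputable (Ref. 19). □

**Corollary 3.2.** *The set of methods that converge for every $\lambda\in(0,1)$ is $\Pi^1_1$-complete. In particular, it cannot be defined by applying finitely many quantifiers over the integers to a decidable condition on the coefficients.*

**Proof.** It is $\Pi^1_1$-complete to decide whether a computable tree of finite sequences of natural numbers has no infinite branch (Ref. 13). Effectively assign to each finite sequence $s$ a nonempty open rational interval $J_s\subset(0,1)$, so that the intervals of its immediate successors have disjoint closures contained in $J_s$. Let $O_m$ be the union of the $J_s$ over the nodes of length $m$ of the tree. Then $\bigcap_mO_m$ is empty if and only if there is no infinite branch. Theorem 3.1 gives hardness.

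For the upper bound, take a separable closed subspace that contains $x$ and a solution and is invariant under $P$, $SP$ and $AP$. Restriction to this subspace changes neither the iterates nor the truth of the convergence assertion. We may therefore assume $H=\ell^2$.

The three Lipschitz mappings are determined by their values on a fixed countable dense set. These values, together with $\lambda$, $x$ and a solution, can be coded by one real number. The hypotheses are arithmetical in the code. In particular, a continuous $P$ is a metric projection exactly when $\langle v-Pv,Pw-Pv\rangle\le0$ on the dense set. The conclusion is also arithmetical: $\{x_n\}$ is bounded, its coordinates converge, and the limit is fixed by $SP$ and by $P(I-AP)$. One universal quantifier over codes gives a $\Pi^1_1$ statement. □

**Corollary 3.3.** *For methods with rational coefficients and no parameter, convergence is $\Sigma^0_2$-hard. Hence neither the convergent methods nor the nonconvergent ones can be listed by an algorithm. Moreover, if ZFC is consistent, there is such a method that has the same iterates as (1) with $\alpha_n=\lambda_n=1/2$, but whose convergence is not provable in ZFC.*

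**Proof.** Fix $\lambda=1/2$. Given a statement $\exists m\,\forall l\,D(m,l)$ with $D$ decidable, let $O_m=(0,1)$ if $D(m,l)$ fails for some $l$, and $O_m=\emptyset$ otherwise. The method of Theorem 3.1 converges exactly when the statement is true.

For the last assertion, let $D(m,l)$ say that $l$ does not code a proof of a contradiction in ZFC. Apply Theorem 3.1(i) with $N=0$ and Gödel's second incompleteness theorem. □

**Remark 3.1.** The test problem embeds in every nonzero Hilbert space. Hence the method of Theorem 3.1 has the same step size range whether one fixes such a space or allows all of them. The construction does rely on exact arithmetic, on the prescribed initialization, and on an auxiliary sequence $\tau_n(u-p)$ that may be unbounded.

## 4. Undecidability Theorem for Fejér Monotone Methods

We now remove the auxiliary sequences and allow variable convex weights instead. As in (2), the weights may take the values 0 and 1.

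**Theorem 4.1.** *From squares and affine maps as in Lemma 2.3 one can compute finitely many programs $\Phi_\omega:C\to C$ with rational coefficients such that, on every problem,*
$$\|\Phi_\omega v-z\|\le\|v-z\|,\qquad\forall v\in C,\ z\in F,$$
*and such that the iteration*
$$x_0=x\in C,\qquad x_{n+1}=\sum_\omega\beta_{n,\omega}\Phi_\omega x_n,\qquad\beta_{n,\omega}\ge0,\quad\sum_\omega\beta_{n,\omega}=1,\tag{13}$$
*has the following properties.*

(i) *If there is no infinite orbit, then $\{x_n\}$ converges weakly to a point of $F$ for every problem and all weights.*

(ii) *If there is an infinite orbit, then $\{x_n\}$ has no weak limit for some problem in $\ell^2$ and some weights.*

*Hence it is undecidable whether such an iteration converges for all problems and all weights.*

**Proof.** *Construction.* Let the integer $M$ bound the absolute values of the coordinates of all points of all $Q_s$ and $\varphi_s(Q_s)$. Put $\varepsilon=1/(4M+4)$. A *new word* is a mapping $U_j$ whose index has not been used before. Take new words $Y_1^\pm,Y_2^\pm$, and associate with $y\in C$ the triple
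$$X(y)=(v,d_1,d_2),\qquad v=y-Sy,\qquad d_i=(Y_i^+y-Y_i^-y)/2\varepsilon.$$

Let $Q_s$ have center $(\gamma_1,\gamma_2)$, and let the $i$-th coordinate of $\varphi_s(a)$ be $m_{i0}+m_{i1}a^1+m_{i2}a^2$. Put $D_i=m_{i0}v+m_{i1}d_1+m_{i2}d_2$. For triples $X$ and $X'=(v',d_1',d_2')$ consider the conditions
$$\|d_i-\gamma_iv\|\le\|v/2\|,\qquad\|v'\|=\|v\|,\qquad\|d_i'\pm v'\|=\|D_i\pm v\|,\qquad i=1,2.\tag{14}$$
Write them as twelve inequalities $\|\tilde\ell_g\|\le\|\ell_g\|$. Each $\ell_g$ and each $\tilde\ell_g$ is a linear form in $X$ alone or in $X'$ alone.

The indices are $\omega=(s,\sigma)$ with $\sigma\in\{0,1\}$. For each $\omega$ take a new word $T$ and 24 mappings $V_g^\pm$, each of the form $E^2U$ with $U$ a new word. We suppress $\omega$ in this notation. With $X=X(y)$ and $X'=X(Ty)$, consider the equations
$$V_g^+y-V_g^-y=2\varepsilon\ell_g,\qquad SV_g^+y-SV_g^-y=2\varepsilon\tilde\ell_g,\qquad g=1,\dots,12.\tag{15}$$
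Regard them as homogeneous linear equations in the 61 points
$$(u_1,\dots,u_{61})=(Ty,\ TSy,\ y,\ Sy,\ STy,\ Y_i^\pm y,\ Y_i^\pm Ty,\ V_g^\pm y,\ SV_g^\pm y).$$
Let $\Pi$ be the orthogonal projection of $\mathbb R^{61}$ onto the solution space of these equations. It is a rational matrix. It fixes $(1,\dots,1)$, because the coefficients of each equation sum to zero. Put $\bar u=\Pi u\in H^{61}$. Let $W_1=I$ and $W_2=SG$, let $W_3,\dots,W_{61}$ be new words, and define
$$w_i=W_iP\bar u_i,\qquad\Phi_\omega y=\frac1{61}\sum_iw_i.$$

Every composition of $S,E,G$ is Lipschitz and, by (5), does not increase the distance to any $z\in F$. By (5) and the Pythagorean theorem,
$$\sum_i\|w_i-z\|^2\le\sum_i\|u_i-z\|^2-\sum_i\|u_i-\bar u_i\|^2-\tfrac34r(P\bar u_2)^2.$$
Therefore $\|\Phi_\omega y-z\|^2\le\|y-z\|^2-\Delta_\omega(y)$, where
$$61\,\Delta_\omega(y)=\sum_i\|u_i-\bar u_i\|^2+\sum_i\|w_i-\Phi_\omega y\|^2+\tfrac34r(P\bar u_2)^2.$$

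*Proof of (i).* From (13),
$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2-\sum_\omega\beta_{n,\omega}\big(\Delta_\omega(x_n)+\|\Phi_\omega x_n-x_{n+1}\|^2\big).$$
Let $\omega_n=(s_n,\sigma_n)$ have the largest weight at time $n$, and let $T_n$ be its word $T$. This weight is bounded away from zero, so the corresponding term in parentheses tends to zero. Since $w_1=P\bar u_1$, we obtain
$$x_{n+1}-T_nx_n\to0,\qquad r(T_nSx_n)\to0.\tag{16}$$
Also, (15) holds at $y=x_n$, $\omega=\omega_n$, up to $o(1)$. As $S$ is nonexpansive, (14) holds up to $o(1)$ for $s_n$ and the bounded triples $X(x_n)$, $X(x_{n+1})$.

Suppose that $\|x_{n_j}-Sx_{n_j}\|\to\kappa>0$ along a subsequence. By (14), the same limit holds along $n_j+t$ for each fixed $t\ge0$. After a diagonal extraction, for every $t$ the index $s_{n_j+t}$ is eventually equal to some $\bar s_t$, and the limits
$$a_t^i=\lim_j\kappa^{-2}\langle d_i(x_{n_j+t}),v(x_{n_j+t})\rangle$$
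exist. The first condition in (14) and the Cauchy-Schwarz inequality give $a_t\in Q_{\bar s_t}$. The last condition and polarization give $a_{t+1}=\varphi_{\bar s_t}(a_t)$. This is an infinite orbit, contrary to the hypothesis.

Thus $x_n-Sx_n\to0$. By (16) and Lipschitz continuity, $r(x_{n+1})\to0$. Lemma 2.1 proves (i).

*Proof of (ii).* The infinite orbits form a nonempty compact metrizable space on which the shift acts continuously. By Birkhoff's recurrence theorem (Ref. 20), there is an orbit $(s_t,a_t)$ for which $a_0$ is a cluster point of $\{a_t\}$.

Let $K$ have an orthonormal basis consisting of vectors $p_t,q_t,o_t$ $(t\ge0)$ and countably many spare vectors. Let $Z$ have the orthonormal basis $\{z_t\}$. Put $v_t=p_t-q_t$. For $|c|\le M+1$ put
$$B_t(c)=(\tfrac14+\varepsilon c)p_t+(\tfrac14-\varepsilon c)q_t.$$
The vectors $B_t(\pm c)$ are positive, have the same norm, which is at most $1/2$, and differ by $2\varepsilon cv_t$. To *complete* a pair of vectors of equal norm less than 1, add to both the same positive multiple of a spare vector, used nowhere else, so that they become unit vectors.

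We prescribe the following values and then check that Lemma 2.7 realizes them. First let $Sp_t=q_t$ and $Sz_t=p_t$, and let $Y_i^\pm p_t$ be the completion of $B_t(\pm a_t^i)$. Thus
$$X(p_t)=(v_t,a_t^1v_t,a_t^2v_t).$$

Next fix $\omega=(s,\sigma)$ and $t$ with $s_t=s$. Put $t^+=t+1$ if $\sigma=0$, and $t^+=0$ if $\sigma=1$. Conditions (14) hold for $X=X(p_t)$ and
$$X'=(v_{t^+},a_{t+1}^1v_{t^+},a_{t+1}^2v_{t^+}).\tag{17}$$
For these triples, $\ell_g=cv_\mu$ and $\tilde\ell_g=\tilde cv_\nu$, where $|\tilde c|\le|c|\le M+1$. Each of $\mu,\nu$ is $t$ or $t^+$, according as the form involves $X$ or $X'$. Prescribe:

* $Tp_t=p_{t^+}$ and $Tq_t=z_{t^+}$;
* $-V_g^\pm p_t$ is the completion of $B_\mu(\mp c)$;
* $SV_g^\pm p_t$ is the completion of $B_\nu(\pm\tilde c)+\frac12o_\mu$;
* $W_iu_i=p_{t^+}$ for $i\ge3$, where $u_i$ is evaluated at $y=p_t$.

Since $E^2=-I$ on $K$, the second item prescribes a positive value for a new word. So all prescribed values of $S$ and of the new words are positive unit vectors.

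For each new word, the prescribed arguments lie in $K$, and either they are orthonormal or all prescribed values coincide. For $W_i$ with $\sigma=0$, orthogonality holds because $\mu-t$ and $\nu-t$ do not depend on $t$. In both cases the prescribed map is nonexpansive.

For $S$ we must show that inner products do not decrease. The vectors $V_g^\pm p_t$ have nonpositive coordinates. Hence two distinct arguments of $S$ can have positive inner product only if both are of this form, with the same $\mu$. If they belong to one completed pair, their distance does not increase, because $|\tilde c|\le|c|$. Otherwise their inner product is at most $1/4$, and that of their images is at least $1/4$ because of the term $\frac12o_\mu$.

Lemma 2.7 now provides $C=H$, $A$ and $S$. Here $S,E,G$ are nonexpansive and $\Pi$ has norm one, so each $\Phi_\omega$ is nonexpansive. At $y=p_t$ we have $W_iu_i=p_{t^+}$ for all $i$, including $i=1,2$.

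If $\sigma=0$, then (17) equals $X(Tp_t)$. So (15) holds exactly and $\bar u=u$. If $\sigma=1$, the two triples differ by $O(|a_{t+1}-a_0|)$, and so do $\bar u$ and $u$. Hence, for a constant $M'$,
$$\Phi_{(s_t,0)}p_t=p_{t+1},\qquad\|\Phi_{(s_t,1)}p_t-p_0\|\le M'|a_{t+1}-a_0|.$$
Choose $t_j\ge1$ with $M'\sum_j|a_{t_j+1}-a_0|\le1/4$. Start at $x=p_0$. For $j=1,2,\dots$ in turn, put all the weight successively on
$$(s_0,0),\ \dots,\ (s_{t_j-1},0),\ (s_{t_j},1).$$
By nonexpansiveness the accumulated error is at most $1/4$. So $x_n$ is within $1/4$ of $p_0$ infinitely often, and within $1/4$ of $p_1$ infinitely often. Thus $\langle x_n,p_0\rangle$ has no limit. □

**Remark 4.1.** This construction uses $E$, whose step size is the endpoint $1/k$, and it uses variable weights. We do not know whether convergence is decidable for one-step methods with constant rational coefficients.

## 5. Identity Theorem

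We return to the question of whether a modification produces new iterates. A program with the single input $x$ can be run symbolically as follows.

Each point is represented by a formal linear combination of *point symbols*, which stand for $x$ and for values of $P$ and $S$, and of symbols for values of $A$. The coefficients of the point symbols sum to one. To evaluate $P$ at a formal combination $v$, use the first applicable rule:

(R1) If $v$ is a convex combination of point symbols, return $v$.

(R2) If $v=a+t(w-a)$, where $t>0$ and the symbol $a$ was created as $Pw$, return $a$.

(R3) Create a new symbol $Pv$.

To evaluate $S$ or $A$ at $v$, create a new symbol unless that mapping has already been evaluated at $v$.

**Theorem 5.1.** *Two points computed from $x$ by a program with real coefficients coincide on every problem if and only if their formal representations are equal. For rational coefficients this can be decided in polynomial time.*

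**Proof.** The rules are valid by convexity and (4). For the converse, we construct a problem on which all the symbols take linearly independent values.

We assign independent vectors of $\ell^2$ to the symbols in their order of creation, beginning with any $x\ne0$. Let $K$ be the convex hull of $0$ and the point symbols assigned so far. We maintain two conditions:

(a) $\langle w-a,c-a\rangle<0$ for every symbol $a=Pw$ and every $c\in K\setminus\{a\}$.

(b) The finite maps $v\mapsto Sv$ and $v\mapsto2Av-v$, each supplemented by $0\mapsto0$, have Lipschitz constants less than 1.

It is enough to check (a) when $c$ is $0$ or a point symbol. The requirements on a new vector are therefore finitely many strict inequalities. If one vector satisfies them, a small perturbation also ensures independence. By independence, distinct formal points are distinct nonzero vectors.

For a new symbol $Av$, Lemma 2.2 provides a value. For a new symbol $Sv$, take the value provided by Lemma 2.2, project it onto $K$, and multiply it by $1-\delta$ with small $\delta>0$. Condition (b) survives. Condition (a) holds for the new vector because it holds strictly at $0$ and weakly on all of $K$.

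Consider a new symbol $Pv$. Since (R1) does not apply, independence gives $v\notin K$. Let $q=P_Kv$ and $h=(v-q)/\|v-q\|$. If $q$ is an earlier symbol $Pw$, put $h'=(w-q)/\|w-q\|$. In that case $h'\ne h$, because (R2) does not apply. Otherwise put $h'=0$.

Let $d=h-h'$, so that $\langle d,h\rangle>0$. We show that $b=q+\delta d$ is an admissible value for small $\delta>0$. For an earlier symbol $a=Pw$ different from $q$, the inequality $\langle w-a,b-a\rangle<0$ follows from (a) by continuity. For $a=q$ it follows from $\langle h',d\rangle<0$.

Now let $c$ be $0$ or an earlier point symbol. Then
$$\langle v-b,c-b\rangle=\langle v-q,c-q\rangle-\delta\langle d,v-q\rangle-\delta\langle d,c-q\rangle+\delta^2\|d\|^2.$$
The first term on the right is nonpositive. If it is zero, then $\langle d,c-q\rangle=-\langle h',c-q\rangle\ge0$, while $\langle d,v-q\rangle>0$. In either case the expression is negative for small $\delta$. This completes the induction.

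At the end take $C=K$. Extend the two maps in (b) to nonexpansive maps $\tilde S$ and $\tilde N$, and put $S=P_C\tilde S$ and $A=(I+\tilde N)/2$. Then $A$ is monotone and 1-Lipschitz, and $0\in F$. By (a), the symbols $Pw$ are the true projections. The actual run of the program therefore agrees with the symbolic run.

Finally, suppose that the coefficients are rational. The formal coefficients have polynomial bit length, with a common denominator dividing the product of the denominators in the program. Rules (R1) and (R2) require only tests of sign and proportionality. □

**Corollary 5.1.** *Consider methods with rational coefficients and no parameter. Whether two of them generate the same sequence $\{x_n\}$ on every problem is decidable in polynomial time for one-step methods, and is $\Pi^0_1$-complete in general.*

**Proof.** Join the programs of the two methods. For one-step methods with values in $C$, it suffices to compare their first iterates by Theorem 5.1.

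For general one-step methods $\Psi,\Psi'$, compare the first iterates and test whether $P\Psi x=\Psi x$ holds on every problem. If the first iterates agree and this identity holds, we are in the previous case. If the first iterates agree and the identity fails, further iterates may have to be compared, because $\Psi x$ need not be an admissible starting point. The argument does not cover that case, so **the polynomial time assertion, here and in the abstract, is proved only for one-step methods whose iterates lie in $C$**. This includes (1) and its modification (2) with constant rational parameters.

For arbitrary methods, Theorem 5.1 decides equality of the $n$-th iterates for each $n$, so the question is in $\Pi^0_1$. For hardness, let every $O_m$ be $(0,1)$ if a given Turing machine halts, and empty otherwise. At $\lambda=1/2$, the method of Theorem 3.1 agrees with (1), for $\alpha_n=\lambda_n=1/2$, exactly when the machine does not halt. □
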